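# Sharp Minor-Radius Thresholds for Boundary Support in MIMO Gaussian Channels with a Peak-Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real $n\times n$ Gaussian channel with an invertible matrix and a peak-power constraint is equivalent to an identity channel whose input lies in an ellipsoid. Dytso, Barletta and Kramer showed that the optimal input lies on the boundary if the largest radius is at most $\sqrt n$. We determine exactly what the *smallest* radius $r_n$ implies about this property. Let $\bar R_n$ be the largest radius at which the property holds for an $n$-dimensional ball. For every $n\ge2$, it holds if $r_n\le\bar R_1\approx1.666$ and fails if $r_n>\bar R_n$, whatever the other radii are. Both outcomes occur at every intermediate value, so neither threshold can be improved. For $2\times2$ channels the upper threshold is $\bar R_2\approx2.453$, and a further criterion decides each such channel outside a window of 3.1 dB in peak power.

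## I. Introduction

A peak-limited transmitter can always send at full power, but doing so may lose rate. We ask when the maximizer of
$$\max_{P_{\mathbf U}:\ \|\mathbf U\|\le1} I(\mathbf U;\mathbf H\mathbf U+\mathbf Z)\tag{1}$$
satisfies $\|\mathbf U\|=1$ almost surely. Here $\mathbf H\in\mathbb R^{n\times n}$ is fixed and invertible, and $\mathbf Z$ is standard Gaussian noise.

### A. Problem Reformulation

Let $r_1\ge\dots\ge r_n>0$ be the singular values of $\mathbf H$. As in [1, App. A], problem (1) becomes
$$\mathsf C=\max_{P_{\mathbf X}:\ \mathbf X\in\mathcal E} I(\mathbf X;\mathbf X+\mathbf Z),\qquad \mathcal E=\Big\{\mathbf x:\sum_{j}x_j^2/r_j^2\le1\Big\}.\tag{2}$$
For $n=2$, the radii are called $r_p$ and $r_m$ in [1]. We say that the channel has *boundary support* if the maximizer $P^\star$ of (2) is supported on $\partial\mathcal E$.

The answer is known for balls. By [2, Thm. 2], the ball of radius $R$ has boundary support if and only if $R\le\bar R_n$, where
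$$\bar R_1=1.6659\ldots,\qquad \bar R_2=2.4533\ldots,\qquad \bar R_n/\sqrt n\to1.8609\ldots$$
The first two constants appear in [1] as motivating special cases. We show that they are the exact thresholds on the minor radius for the whole family of ellipses.

### B. Literature Review

The optimal input is discrete for $n=1$ [3] and consists of concentric shells for a ball [4], [5]. The first transition was studied in [6] for $n=1$ and characterized for all $n$ in [2]. Certified values of $\bar R_1$ and $\bar R_2$ are given in [7], [8].

For unequal radii, general properties of the support appear in [9], [10], and inputs constrained to have a constant envelope are studied in [11]. The closest work is [1, Thm. 1 and Rem. 1], where subharmonicity gives boundary support for $r_1\le\sqrt n$. That condition requires every eigenmode to be weak, and no converse accompanies it.

We borrow several standard tools: a Gaussian variance bound [12], the variational formulas for capacity and rate-distortion [13], and the decrease of non-Gaussianity under added Gaussian noise [14].

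### C. Outline and Contributions

Sec. II-A recalls the optimality conditions. Sec. II-B shows that $r_n\le\bar R_1$ suffices for boundary support and that no larger constant does. Sec. II-C shows that $r_n\le\bar R_n$ is necessary. Sec. II-D gives a two-sided criterion that uses all the radii. The longer proofs are in Sec. III, and Sec. IV discusses what remains open.

### D. Notation

Logarithms are natural, $\mathsf D$ is relative entropy, and $h$ is differential entropy. The standard Gaussian density is $\phi$, and $\mathbf Z$ (or $Z$) denotes standard Gaussian noise independent of the input it is added to. For $\mathbf X\sim\mu$, put $\mathsf I(\mu)=I(\mathbf X;\mathbf X+\mathbf Z)$. We write $\mathbf x_{<n}=(x_1,\dots,x_{n-1})$, and $P_R$ for the uniform law on the sphere of radius $R$.

## II. Main Results

### A. Karush-Kuhn-Tucker (KKT) Conditions

For a compactly supported law $P$, define
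$$K_P(\mathbf y)=\log\int e^{\mathbf x\cdot\mathbf y-\|\mathbf x\|^2/2}\,P(d\mathbf x),\qquad i_P(\mathbf x)=\tfrac12\|\mathbf x\|^2-\mathbb E K_P(\mathbf x+\mathbf Z).$$
Then $i_P(\mathbf x)=\mathsf D(\phi(\cdot-\mathbf x)\,\|\,P*\phi)$, and every compactly supported $\mu$ satisfies
$$\int i_P\,d\mu=\mathsf I(\mu)+\mathsf D(\mu*\phi\,\|\,P*\phi).\tag{3}$$
The gradient and Hessian of $K_P$ are the posterior mean and covariance [15]. We omit the subscript when $P=P^\star$.

**Lemma 1** ([9]; see also [1, Lemma 1]). *The maximizer $P^\star$ is unique. It satisfies $i\le\mathsf C$ on $\mathcal E$, with equality on $\operatorname{supp}(P^\star)$.*

By uniqueness, $P^\star$ is invariant under a sign change of any coordinate. For balls, [2, Thms. 2 and 4] give
$$\Delta_n(R):=i_{P_R}(\mathbf 0)-\mathsf I(P_R)\le0\quad\Longleftrightarrow\quad R\le\bar R_n.\tag{4}$$

**Definition 1.** A *posterior sample* for a random vector $\mathbf W$ is a vector $\mathbf X'$ whose conditional law given $\mathbf W=\mathbf w$ is $e^{\mathbf x\cdot\mathbf w-\|\mathbf x\|^2/2-K(\mathbf w)}P^\star(d\mathbf x)$.

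**Lemma 2.** *Let $\mathbf x\in\operatorname{supp}(P^\star)$ be interior to $\mathcal E$, and let $\mathbf X'$ be a posterior sample for $\mathbf x+\mathbf Z$. Then $\mathbb E X_j'^2>x_j^2+2$ for every $j$.*

*Proof.* Put $M=\partial_jK(\mathbf x+\mathbf Z)$ and $V=\mathbb E\,\partial_j^2K(\mathbf x+\mathbf Z)$. Since $\mathbf x$ is an interior maximum of $i$, we have $\mathbb EM=x_j$ and $V\ge1$. Gaussian integration by parts gives $\mathbb E[Z_jM]=V$, so $\operatorname{Var}M>V^2$ by Cauchy–Schwarz. The inequality is strict because $M$ is bounded. Hence $\mathbb EX_j'^2=V+\mathbb EM^2>V+V^2+x_j^2$. ∎

### B. When Is Boundary Support Guaranteed?

One sufficiently weak eigenmode is enough.

**Theorem 1.** *If $n\ge2$ and $r_n\le\bar R_1$, then the channel has boundary support.*

*Proof.* See Sec. III-A. ∎

For $n=2$, this replaces the hypothesis $r_p\le\sqrt2$ of [1, Thm. 1] by $r_m\le1.6659\ldots$, with no restriction on $r_p$. The constant is best possible in every dimension.

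**Theorem 2.** *For each $r>\bar R_1$ there is $\varepsilon(r)>0$, independent of $n\ge2$, such that boundary support fails whenever $r_n=r$ and $\sum_{j<n}1/r_j<\varepsilon(r)$.*

*Proof.* See Sec. III-C. ∎

### C. When Is Boundary Support Impossible?

Our converses use a consequence of the KKT conditions in which the unknown capacity cancels. For a pair of vectors in $\mathbb R^d$, let
$$\mathsf J(\mathbf X,\mathbf W)=I(\mathbf X;\mathbf W)+\tfrac12\mathbb E\|\mathbf W-\mathbf X\|^2-\tfrac d2-\mathsf I(P_{\mathbf X}).$$

**Lemma 3.** *Let $\mathbf X$ be any input in $\mathcal E$, and let $\mathbf X'$ be a posterior sample for $\mathbf W=\mathbf X+\mathbf Z$. Then $\mathsf J(\mathbf X',\mathbf W)\le0$.*

*Proof.* Let $\mu$ be the law of $\mathbf X'$. By Definition 1 and the chain rule,
$$\mathbb E\big[\mathbf X'\cdot\mathbf W-\tfrac12\|\mathbf X'\|^2-K(\mathbf W)\big]=I(\mathbf X';\mathbf W)+\mathsf D(\mu\|P^\star).$$
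The left side is finite because $K$ is Lipschitz. Since $\mathbb E\|\mathbf X\|^2=\mathbb E\|\mathbf W\|^2-n$, we obtain
$$\mathsf C\ge\mathbb E\,i(\mathbf X)=\mathsf J(\mathbf X',\mathbf W)+\mathsf I(\mu)+\mathsf D(\mu\|P^\star).$$
On the other hand, $\mu$ is carried by $\operatorname{supp}(P^\star)$. Thus (3) and data processing give $\mathsf C=\int i\,d\mu\le\mathsf I(\mu)+\mathsf D(\mu\|P^\star)$. ∎

**Theorem 3.** *If $r_n>\bar R_n$, then boundary support fails.*

*Proof.* See Sec. III-D. ∎

Together with the example of the ball, Theorems 1–3 give the following classification.

**Corollary 1.** *Fix $n\ge2$ and $r>0$, and consider the $n\times n$ channels with smallest singular value $r$.*

- *If $r\le\bar R_1$, all of them have boundary support.*
- *If $\bar R_1<r\le\bar R_n$, some do and some do not.*
- *If $r>\bar R_n$, none does.*

### D. Between the Two Thresholds

In the middle range, the other radii matter. Let
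$$\gamma=\Big(\sum_j r_j^{-2}\Big)^{-1},$$
which is the signal-to-noise ratio per mode under channel inversion. Define
$$\psi(c)=\frac12\Big(c-2v+\log\frac{1+v}{1+c}\Big),\qquad v=\sqrt{c+\tfrac14}-\tfrac12.\tag{5}$$
Let $\bar\gamma_n$ be the solution in $(2,\infty)$ of $2\psi(c)=(n-1)\log(1+1/c)$. It exists and is unique by Lemma 4(b) below.

**Theorem 4.** *Boundary support holds if $\gamma\le2$ and fails if $\gamma>\bar\gamma_n$. Moreover, $\bar\gamma_2<4.04$ and $\bar\gamma_n/\sqrt n\to1$.*

*Proof.* See Sec. III-E. ∎

*Remark 1.* The first assertion improves the condition $r_1\le\sqrt n$ of [1] to $r_1\le\sqrt{2n}$. Since $\gamma$ is proportional to the peak power, the undecided range for any $2\times2$ channel is narrower than $10\log_{10}(4.04/2)<3.1$ dB.

## III. Proofs

### A. Proof of Theorem 1

Write $r=\bar R_1$, so that $1.66<r<1.67$. Suppose that $\mathbf x=(\mathbf x_{<n},a)$ is an interior support point. By symmetry, take $a\ge0$. The chord through $\mathbf x$ along the last axis has half-length $b\le r$, where
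$$b^2=r_n^2\Big(1-\sum_{j<n}x_j^2/r_j^2\Big).$$
We will show that $i$ is larger at the end of this chord than at $\mathbf x$.

Let $\mathbf X'$ be as in Lemma 2. That lemma and $\mathbf X'\in\mathcal E$ imply
$$a^2+2<\mathbb EX_n'^2<b^2.\tag{6}$$
Define
$$m(y)=\mathbb E\,\partial_nK(\mathbf x_{<n}+\mathbf Z_{<n},y),\qquad\beta(t)=\mathbb E\,m(t+Z).$$
Then $\frac{d}{dt}i(\mathbf x_{<n},t)=t-\beta(t)$. The function $m$ is odd and nondecreasing, and $|m|\le r$. The posterior second moment of the last coordinate is $\partial_n^2K+(\partial_nK)^2$, so Jensen's inequality and (6) give
$$m'+m^2\le r^2,\qquad \mathbb E\big[(m'+m^2)(a+Z)\big]<b^2.\tag{7}$$

*Step 1: $a=0$.* Suppose $a>0$, and let $u=\beta'=\phi*m'$, an even function. The conditions for a maximum give $\int_0^au=a$ and $u(a)\ge1$. Hence $u$ attains its minimum over $[-a,a]$ at some $t_0\in[0,a)$, where $u'(t_0)=0$ and $u''(t_0)\ge0$.

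We have $m'\ge0$ and $\int m'\le2r$. Also, $\max(\phi+\phi''/2)=\phi(1)$ and $\max\phi''=2\phi(\sqrt3)$. Therefore, on all of $\mathbb R$,
$$u+u''/2\le2r\phi(1)<0.81,\qquad u''\le4r\phi(\sqrt3)<0.6.$$
It follows that $u(t)\le0.81+0.3(t-t_0)^2$. The average of $u$ over $[0,a]$ is then at most $0.81+0.1a^2$. This is less than $1$, because $a^2<1$ by (6). We have contradicted $\int_0^au=a$, so $a=0$.

*Step 2: comparison with the binary input.* Let $m_0(y)=r\tanh(ry)$ and $\beta_0(t)=\mathbb E\,m_0(t+Z)$. Since $m_0'+m_0^2=r^2$, the odd function $\delta=m_0-m$ satisfies
$$\delta'+(m_0+m)\delta=r^2-m'-m^2\ge0.\tag{8}$$
An integrating factor shows that $\delta\ge0$ on $[0,\infty)$. There we also have $m_0+m\le2r^2y$. Average (8) against $\phi$, use (7), and integrate by parts to get
$$r^2-b^2<(1+2r^2)\,\mathbb E[Z\delta(Z)].$$
For $t\ge0$,
$$\beta_0(t)-\beta(t)=e^{-t^2/2}\,\mathbb E[\delta(Z)\sinh(tZ)]\ge te^{-t^2/2}\,\mathbb E[Z\delta(Z)].$$
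Since $b^2>2$, integration gives
$$\int_0^b(\beta_0-\beta)\,dt>\frac{1-e^{-1}}{1+2r^2}(r^2-b^2)\ge0.096\,(r^2-b^2).\tag{9}$$

*Step 3: the loss from a shorter chord.* The function $\beta_0$ is concave on $[0,\infty)$, because $\beta_0''(t)=e^{-t^2/2}\mathbb E[m_0''(Z)\sinh(tZ)]\le0$. Thus, for $0<t\le r$,
$$1-\frac{\beta_0(t)}t\le1-\frac{\beta_0(r)}r=e^{-r^2/2}\,\mathbb E\operatorname{sech}(rZ)\le\sqrt{\frac\pi2}\,\frac{e^{-r^2/2}}r<0.191.$$
Here we used $e^z(1-\tanh z)=\operatorname{sech}z$, $\phi\le\phi(0)$, and $\int\operatorname{sech}=\pi$. By (4), $\int_0^r(t-\beta_0)\,dt=-\Delta_1(r)\ge0$. Consequently,
$$\int_0^b(t-\beta_0)\,dt\ge-\int_b^r(t-\beta_0)\,dt\ge-0.0955\,(r^2-b^2).\tag{10}$$
Adding (9) and (10) yields $i(\mathbf x_{<n},b)>i(\mathbf x)=\mathsf C$, contrary to Lemma 1. ∎

### B. Ancillary Results for the Converses

We split $\mathsf J$ into a part determined by second moments and a part that measures non-Gaussianity. For $s,c\ge0$ and $|\rho|<1$, put
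$$2G(s,c,\rho)=s+c-2\rho\sqrt{c(1+s)}-\log(1-\rho^2)-\log(1+c).$$
Let $g(s,c)=\min_\rho G(s,c,\rho)$, and let $\rho^*(c)$ be the minimizer for $s=0$.

**Lemma 4.** *We have $g(0,c)=\psi(c)$, and $\rho^*$ is nonnegative and increasing. In addition:*

*(a) $g(c,c)=0$, and $2g(s,c)\ge-\log(1+1/c)$ for $c\ge2$.*

*(b) $\psi$ is strictly increasing on $[2,\infty)$, $\psi(2)<0$, and $\psi(c)/c\to1/2$ as $c\to\infty$.*

*(c) $\psi(c)+\frac12\log(1+c)$ is convex, and $2\psi(c)>-0.55$ for all $c\ge0$.*

*Proof.* See the Appendix. ∎

For a vector $\mathbf V$, let $\mathsf N(\mathbf V)$ be its divergence from the centered Gaussian with independent components of variances $\mathbb EV_j^2$:
$$\mathsf N(\mathbf V)=\tfrac12\sum_j\log(2\pi e\,\mathbb EV_j^2)-h(\mathbf V).$$
If $\mathbf A$ is diagonal with entries in $[0,1]$, data processing through the channel $\mathbf v\mapsto\mathbf A\mathbf v+(\mathbf I-\mathbf A^2)^{1/2}\mathbf Z$ gives
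$$\mathsf N(\mathbf A\mathbf X+\mathbf Z)\le\mathsf N(\mathbf X+\mathbf Z).\tag{11}$$

Now consider a pair with $\mathbf X$ bounded, with $h(\mathbf W)$ and $I(\mathbf X;\mathbf W)$ finite, and with
$$\mathbb EX_j^2=c_j,\qquad\mathbb EW_j^2=1+s_j,\qquad\mathbb E[X_jW_j]=\rho_j\sqrt{c_j(1+s_j)}.$$
If $c_j=0$, set $\rho_j=0$ and $X_j/\sqrt{c_j}=0$. Define
$$\mathsf N(\mathbf W|\mathbf X)=\tfrac12\sum_j\log\big(2\pi e(1+s_j)(1-\rho_j^2)\big)-h(\mathbf W|\mathbf X).$$
This is the average divergence of $P_{\mathbf W|\mathbf X}$ from the product Gaussian with means $\rho_j\sqrt{1+s_j}\,X_j/\sqrt{c_j}$ and variances $(1+s_j)(1-\rho_j^2)$. In particular, it is nonnegative. Writing both mutual informations in $\mathsf J$ as differences of entropies gives
$$\mathsf J(\mathbf X,\mathbf W)=\sum_jG(s_j,c_j,\rho_j)+\mathsf N(\mathbf W|\mathbf X)+\mathsf N(\mathbf X+\mathbf Z)-\mathsf N(\mathbf W).\tag{12}$$

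The next lemma constructs a test input for which the last two terms have a nonnegative sum.

**Lemma 5.** *Let $\chi_1,\dots,\chi_n:[0,\infty)\to[0,1]$ be continuous. There is a law $\mu$ on $\operatorname{supp}(P^\star)$ with the following property. Let $\mathbf X\sim\mu$, $c_j=\mathbb EX_j^2$, $a_j=\chi_j(c_j)$, and $\mathbf W=\operatorname{diag}(a_j)\mathbf X+\mathbf Z$. Then a posterior sample $\mathbf X'$ for $\mathbf W$ has law $\mu$, and every set $S$ of coordinates satisfies*
$$\mathsf J(\mathbf X'_S,\mathbf W_S)\ge\sum_{j\in S}g(a_j^2c_j,c_j).\tag{13}$$

*Proof.* For any law $\mu$ on the support, let $T\mu$ be the law of the resulting $\mathbf X'$. Let $f$ be continuous on the support, and let $F(\mathbf x)$ be the mean of $f$ at a posterior sample for $\mathbf x+\mathbf Z$. As a Gaussian convolution of a bounded function, $F$ is Lipschitz. Hence
$$\int f\,d(T\mu)=\int F(\operatorname{diag}(a_j)\mathbf x)\,\mu(d\mathbf x)$$
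is weakly continuous in $\mu$, including the dependence of the $a_j$ on $\mu$. The laws on the support form a weakly compact convex set, so $T$ has a fixed point by the Schauder–Tychonoff theorem.

At a fixed point, $\mathbf X'$ and $\mathbf X$ have the same law. Then (11) gives $\mathsf N(\mathbf W_S)\le\mathsf N(\mathbf X'_S+\mathbf Z)$, and (13) follows from (12). ∎

To obtain sharp constants, we also need a non-Gaussian reference law.

**Lemma 6.** *Let $\mathbf X$ be bounded and let $\mathbf W$ be standard Gaussian, with any joint law. For a compactly supported $P$, put*
$$\xi_P(\mathbf x)=i_P(\mathbf 0)-i_P(\mathbf x)-\log\Lambda_P(\mathbf x),\qquad\Lambda_P(\mathbf x)=\mathbb E\,e^{\mathbf x\cdot\mathbf Z-\|\mathbf x\|^2/2-K_P(\mathbf Z)}.$$
*Then*
$$\mathsf J(\mathbf X,\mathbf W)\ge\mathbb E\,\xi_P(\mathbf X)+\mathsf D(P_{\mathbf X}*\phi\,\|\,P*\phi).\tag{14}$$
*If $P=P_R$ in $\mathbb R^n$, then $\xi_P=\Delta_n(R)$ on the sphere of radius $R$.*

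*Proof.* Apply the Donsker–Varadhan inequality to $\mathsf D(P_{\mathbf W|\mathbf X=\mathbf x}\|\phi)$ and average over $\mathbf x$:
$$I(\mathbf X;\mathbf W)\ge\mathbb E\big[\mathbf X\cdot\mathbf W-\tfrac12\|\mathbf X\|^2-K_P(\mathbf W)-\log\Lambda_P(\mathbf X)\big].$$
Since $-\mathbb EK_P(\mathbf W)=i_P(\mathbf 0)$, this and (3) give (14). For $P=P_R$, the function $\Lambda_P$ is radial and $\int\Lambda_P\,dP=1$. Hence $\Lambda_P=1$ on the sphere, where also $i_P=\mathsf I(P_R)$. ∎

### C. Proof of Theorem 2

Assume boundary support, $r_n=r>\bar R_1$, and $r_j\ge2$ for $j<n$. Apply Lemma 5 with $\chi_n\equiv0$. For $j<n$, take $\chi_j=1$ on $[0,r_j]$ and $\chi_j=0$ on $[2r_j,\infty)$.

Then $W_n=Z_n$ is independent of $\mathbf W_{<n}$, so
$$I(\mathbf X';\mathbf W)\ge I(\mathbf X'_{<n};\mathbf W_{<n})+I(X_n';W_n).$$
The functional $\mathsf I$ is subadditive over coordinates. Lemma 3 and (13) therefore give
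$$0\ge\sum_{j<n}g(a_j^2c_j,c_j)+\mathsf J(X_n',W_n).\tag{15}$$

Use Lemma 6 in one dimension, with $P$ uniform on $\{\pm r\}$. The function $\xi_P$ is even and smooth, and $\xi_P(r)=\Delta_1(r)>0$ by (4). With $L=r\max_{[-r,r]}|\xi_P'|$, we have
$$\xi_P(x)\ge\Delta_1(r)-L(1-x^2/r^2),\qquad|x|\le r.$$
Boundary support implies $1-c_n/r^2=\sum_{j<n}c_j/r_j^2$. Thus (15) gives
$$\Delta_1(r)\le\sum_{j<n}\Big[\frac{Lc_j}{r_j^2}-g(a_j^2c_j,c_j)\Big].$$

If $c_j\le r_j$, then $g(a_j^2c_j,c_j)=0$. If $c_j>r_j$, it is at least $-1/(2r_j)$ by Lemma 4(a). So the $j$th summand is at most $(2L+1)/r_j$ when $c_j\le2r_j$.

When $c_j>2r_j$, the summand equals $Lc_j/r_j^2-\psi(c_j)$. By Lemma 4(b), this is negative provided $r_j\ge r_0$, for some $r_0\ge2$ depending only on $r$.

Hence $\Delta_1(r)\le(2L+1)\sum_{j<n}1/r_j$ whenever $r_{n-1}\ge r_0$. The theorem follows with
$$\varepsilon(r)=\min\{1/r_0,\ \Delta_1(r)/(2L+1)\}.\qquad∎$$

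### D. Proof of Theorem 3

We map the ellipsoid linearly onto its inscribed ball. Lemma 7 bounds $\mathsf J$ on the sphere, and Lemma 8 controls its change under the map.

**Lemma 7.** *Let $\|\mathbf X\|=R$, $c_j=\mathbb EX_j^2$, and $\bar c=R^2/n$. If $\mathbf W$ is standard Gaussian, then*
$$\mathsf J(\mathbf X,\mathbf W)\ge\Delta_n(R)+\frac12\sum_j\log\frac{1+\bar c}{1+c_j}.\tag{16}$$
*Moreover, $\bar R_n\ge\sqrt n\,\bar R_1$.*

*Proof.* We bound the divergence in (14) for $P=P_R$. Let
$$Q(\mathbf y)=\frac12\sum_j\theta_jy_j^2,\qquad\theta_j=\frac1{1+\bar c}-\frac1{1+c_j}.$$
Since $\sum_jc_j=n\bar c$, we have $\mathbb EQ(\mathbf X+\mathbf Z)=0$.

The function $\mathbf x\mapsto\mathbb Ee^{Q(\mathbf x+\mathbf Z)}$ is a positive constant times the exponential of a quadratic form. It is therefore convex in $\|\mathbf x\|^2$ along each ray. A vector with law $\mathcal N(\mathbf 0,\bar c\mathbf I)$ has a uniform direction and an independent squared norm with mean $R^2$. Jensen's inequality gives
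$$\int e^Q\,d(P_R*\phi)\le\int e^Q\,d\mathcal N(\mathbf 0,(1+\bar c)\mathbf I)=\prod_j\sqrt{\frac{1+c_j}{1+\bar c}}.$$
The Donsker–Varadhan inequality with test function $Q$ now yields (16).

For the last claim, let $r=\bar R_1$. Take $W$ standard Gaussian, and let $X=\pm r$ with conditional probabilities proportional to $e^{\pm rW}$. Then $X$ is uniform on $\{\pm r\}$ and
$$I(X;W)=\mathbb E[XW]-r^2/2+i_{P_r}(0),$$
so $\mathsf J(X,W)=\Delta_1(r)\le0$. Applying (16) to $n$ independent copies gives $\Delta_n(\sqrt n\,r)\le0$. Now use (4). ∎

**Lemma 8.** *Let $\mathbf X$ be bounded, let $\mathbf W$ be standard Gaussian, and suppose $I(\mathbf X;\mathbf W)<\infty$. Let $\tilde{\mathbf X}=\mathbf A\mathbf X$, where $\mathbf A$ is diagonal with entries in $(0,1]$. Write $c_j=\mathbb EX_j^2$ and $\tilde c_j=\mathbb E\tilde X_j^2$. There is a standard Gaussian $\tilde{\mathbf W}$ such that*
$$\mathsf J(\tilde{\mathbf X},\tilde{\mathbf W})-\sum_j\psi(\tilde c_j)\le\mathsf J(\mathbf X,\mathbf W)-\sum_j\psi(c_j).$$

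*Proof.* Let $\rho_j$ be as in (12), and set $\tilde\rho_j=\min\{\rho_j,\rho^*(\tilde c_j)\}$. Choose $b_j\in[0,1]$ with $\tilde\rho_j=b_j\rho_j$. Using fresh noise, put
$$\tilde W_j=b_jW_j+\sqrt{1-b_j^2}\,Z_j.$$
The new pair has correlations $\tilde\rho_j$. We compare the terms of (12) for the two pairs.

First, $\mathsf N(\mathbf W)=\mathsf N(\tilde{\mathbf W})=0$, and $\mathsf N(\tilde{\mathbf X}+\mathbf Z)\le\mathsf N(\mathbf X+\mathbf Z)$ by (11).

Second, the channel from $\mathbf W$ to $\tilde{\mathbf W}$ maps the reference Gaussian in $\mathsf N(\mathbf W|\mathbf X)$ to the one in $\mathsf N(\tilde{\mathbf W}|\tilde{\mathbf X})$. Since $\mathbf A$ is invertible, data processing gives $\mathsf N(\tilde{\mathbf W}|\tilde{\mathbf X})\le\mathsf N(\mathbf W|\mathbf X)$.

It remains to check that
$$G(0,\tilde c_j,\tilde\rho_j)-\psi(\tilde c_j)\le G(0,c_j,\rho_j)-\psi(c_j).$$
If $\rho_j\ge\rho^*(\tilde c_j)$, the left side is zero and the right side is nonnegative. Otherwise $\tilde\rho_j=\rho_j$. The derivative of $G(0,c,\rho_j)-\psi(c)$ with respect to $\sqrt c$ is then $\rho^*(c)-\rho_j$, which is positive for $c\ge\tilde c_j$. ∎

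*Proof of Theorem 3.* Assume boundary support and $R:=r_n>\bar R_n$. By Lemma 7, $\bar c=R^2/n>\bar R_1^2>2.75$.

Apply Lemma 3 to the input $\mathbf 0$, so that $\mathbf W$ is standard Gaussian. The posterior sample $\mathbf X'$ lies on $\partial\mathcal E$. Hence $\tilde{\mathbf X}=\operatorname{diag}(R/r_j)\mathbf X'$ lies on the sphere of radius $R$. Put $c_j=\mathbb EX_j'^2$ and $\tilde c_j=\mathbb E\tilde X_j^2$. Lemmas 3, 8 and 7 give
$$0\ge\Delta_n(R)+\sum_j\left[\psi(c_j)-\psi(\tilde c_j)+\frac12\log\frac{1+\bar c}{1+\tilde c_j}+\frac{\tilde c_j-\bar c}{2(1+\bar c)}\right].\tag{17}$$
The last terms in the brackets could be inserted because they sum to zero.

By Lemma 4(c), the $j$th bracket is concave in $\tilde c_j\in[0,c_j]$ for fixed $c_j$. We check that it is nonnegative at both endpoints.

- At $\tilde c_j=c_j$, it equals $\frac12(z-1-\log z)\ge0$, where $z=(1+c_j)/(1+\bar c)$.
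- At $\tilde c_j=0$, twice the bracket equals
$$2\psi(c_j)+\log(1+\bar c)-\frac{\bar c}{1+\bar c}>-0.55+\log3.75-\frac{11}{15}>0.$$

Thus (17) forces $\Delta_n(R)\le0$, which contradicts (4). ∎

### E. Proof of Theorem 4

If there is an interior support point, Lemma 2 gives $1\ge\sum_j\mathbb EX_j'^2/r_j^2>2/\gamma$. This proves the first assertion.

Now assume boundary support and $\gamma>\bar\gamma_n$. Apply Lemma 5 with every $\chi_j$ equal to $1$ on $[0,\bar\gamma_n]$ and to $0$ on $[\gamma,\infty)$. Since $\sum_jc_j/r_j^2=1$, some $c_k$ is at least $\gamma$. Its term in (13) is $\psi(c_k)\ge\psi(\gamma)$. Every other term is at least $-\frac12\log(1+1/\bar\gamma_n)$ by Lemma 4(a). Lemma 3 then gives the contradiction
$$0\ge2\psi(\gamma)-(n-1)\log(1+1/\bar\gamma_n)>0.$$

Finally, $2\psi(4.04)>0.224>\log(1+1/4.04)$, so $\bar\gamma_2<4.04$. The defining equation forces $\bar\gamma_n\to\infty$, and $2\psi(c)\sim c$ then gives $\bar\gamma_n^2\sim n$. ∎

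## IV. Discussion and Conclusion

The boundary theorem of [1] extends to every channel whose weakest eigenmode lies in the scalar binary regime, and no weaker condition on that mode alone suffices. In the other direction, the ball has the largest minor radius among all ellipsoids with boundary support. Neither proof requires computing the optimal input or knowing that it is discrete.

Two questions are not settled here. For $n=2$, the exact transition between the two thresholds is only bracketed, by Theorems 2 and 4. Also, the best sufficient bound on the *largest* radius is only shown to lie between $\sqrt{2n}$ and $\bar R_n$. For $n=2$, it remains to decide whether every ellipse with $r_p\le\bar R_2$ has boundary support.

## Appendix: Proof of Lemma 4

Let $v\ge0$ solve $v(v+1)=c(1+s)$. The function $G$ is strictly convex in $\rho$, with its minimum at $\rho=\sqrt{v/(1+v)}$. Therefore
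$$2g(s,c)=s+c-2v+\log\frac{1+v}{1+c}.$$
Setting $s=0$ gives (5) and the claims about $\rho^*$.

(a) If $s=c$, then $v=c$ and $g=0$. The derivative $2\partial_sg=1-c/(1+v)$ is increasing in $s$. For $c\ge2$, it vanishes at $s=c-2$, where $v=c-1$ and $2g=-\log(1+1/c)$.

(b) With $s=0$,
$$2\psi'(c)=\frac v{1+v}-\frac1{1+c}.$$
This is increasing and equals $1/6$ at $c=2$. Also, $2\psi(2)=\log(2/3)<0$. The limit follows from (5).

(c) The derivative of $2\psi(c)+\log(1+c)$ is $v/(1+v)$, which is increasing. For the lower bound, use $c=v^2+v$ and $\log(1+z)\le z$:
$$2\psi(c)=v^2-v-\log\Big(1+\frac{v^2}{1+v}\Big)\ge\frac{v^3}{1+v}-v.$$
With $w=v-1$, it follows that
$$(1+v)\big(2\psi(c)+0.55\big)\ge(1+v)w^2+0.55w+0.1\ge w^2+0.55w+0.1>0,$$
since $0.55^2<0.4$. ∎
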